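# Sharp Error Bounds for Temporal Score Rescaling in Diffusion and Flow Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case sampling error of Temporal Score Rescaling (TSR) on isotropic Gaussian mixtures, up to constant factors. Consider at most $N$ modes in $\mathbb R^d$ with arbitrary weights, variance $\sigma^2$ and separation $\Delta$. Put $\epsilon=\sigma/\Delta$, $L=\min\{d,\log N\}$ and $G=\min\{\sqrt d,\log N\}$. For sharpening factors $k$ in any compact subset of $(0,\infty)$, the worst-case total variation error has order
$$\min\{1,\ |k-1|\,G\min\{1,L\epsilon^2\}\}.$$
Both the upper and the lower bound hold for every sampler from the probability flow ODE to the reverse SDE. We also improve the score error bound of Xu et al. from $O(\sqrt\epsilon)$ to the optimal order $\epsilon^2$, with a prefactor that is dimension-free and polylogarithmic in $N$.

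## 1 Introduction

Diffusion and flow models are trained to reproduce a data distribution, but users often want samples that are more or less concentrated than the data. Xu et al. (2025) formalize this as *local temperature scaling*: divide the variance of every mode by $k$ and keep the means and weights. Their method, TSR, multiplies a pretrained score by a time-dependent factor. It is exact for a single isotropic Gaussian.

For an equally weighted mixture, their main result (Theorems B.2 and B.3) bounds the expected score error by $O(\sqrt\epsilon)$. The constant is polynomial in $N$, $d$ and the ratio of the diameter to the separation. The result does not control the generated distribution. We ask for a guarantee that: a) concerns the samples themselves, b) covers deterministic samplers, c) allows any weights and geometry, and d) cannot be improved.

Our upper bound compares the sampler with a power of the noisy data density. With the right normalization, this power fails to solve the sampler's evolution equation only by a term of one sign. Our lower bound uses a random code along which TSR steadily moves mass between modes of different norms.

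Together these give the rate in the abstract. Along the way, we replace the factor $N(d+\alpha_t^2\Delta_{\max}^2/\sigma_{t,k}^2)$ in the polynomial score bound of Xu et al. by $O(G)$. We also prove that sharpening with TSR never drops a mode, however much the modes overlap.

## 2 Prior Art

**Temperature Sampling.** The closest work is Xu et al. (2025), and we know of no later improvement of their mixture bound. Li et al. (2026) combine score scaling with a time shift to approximate a power of the data density. Goyal and Yadav (2026) describe the noisy score of that target through a posterior relative entropy. Both study global tempering, which changes the mode weights.

**Feynman–Kac Formulas.** Skreta et al. (2025) derive the evolution equation for powers of a noisy density, including time-dependent powers, and use it to reweight particles. Porteous et al. (2026) and Jiang and Ma (2026) use such equations to express the bias of guided samplers. Identity (7) below is a calculation of this kind. What we add is that, for TSR, the potential can be normalized to have a sign.

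**Sampling Guarantees.** Li, Cai and Wei (2025) and Aghapour et al. (2026) prove dimension-free discretization bounds in terms of $\log N$ or entropy. We study a bias that remains in continuous time. Liang et al. (2024) bound the bias of score-mismatched samplers by the accumulated mismatch. We determine the bias for TSR from both sides, including for the ODE.

## 3 Analysis

We first explain the rate informally. TSR computes mode responsibilities at the wrong noise level, which divides all log-likelihood ratios by its rescaling factor $r_t$. Among competing modes these ratios can be of order $G$, so the responsibilities are distorted by about $G|r_t-1|$. Modes can keep competing until the noise variance falls to about $\Delta^2/L$. At that point $|r_t-1|$ is about $|k-1|\min\{1,L\epsilon^2\}$.

For fixed $k\ne1$, our result says that the worst-case error tends to zero if and only if $\Delta/\sigma\gg\sqrt{GL}$:

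| Regime | Worst-case error, capped at 1 | Threshold for $\Delta/\sigma$ |
|---|---|---|
| $d\le\log N$ | $d^{3/2}\epsilon^2$ | $d^{3/4}$ |
| $\log N\le d\le\log^2N$ | $\sqrt d\,(\log N)\,\epsilon^2$ | $d^{1/4}\sqrt{\log N}$ |
| $d\ge\log^2N$ | $(\log N)^2\epsilon^2$ | $\log N$ |

A ratio of order $\sqrt L$ already suffices to identify the mode of a sample. TSR needs an extra factor $\sqrt G$.

## 4 Formulation

### 4.1 Preliminaries

Fix $d\ge1$, $N\ge2$ and $\Delta,\sigma>0$. Let $\mathcal M(d,N,\Delta)$ consist of all choices of at most $N$ means $\mu_n\in\mathbb R^d$ at pairwise distance at least $\Delta$, with positive weights $w_n$ summing to one. Let $\varphi_{n,a}$ be the density of $\mathcal N(\mu_n,aI)$, and put
$$\rho_a=\sum_nw_n\varphi_{n,a},\qquad m_a=\rho_a^{-1}\sum_nw_n\varphi_{n,a}\,\mu_n .$$
The data law is $p_0=\rho_{\sigma^2}$ and the target is $p_0^k=\rho_{\sigma^2/k}$.

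The forward process is $x_t=\alpha_tx_0+\sigma_tZ$ with $Z\sim\mathcal N(0,I)$, where $\eta_t=\alpha_t^2/\sigma_t^2$ decreases continuously from $\infty$ to $0$. We use the variables
$$y=x/\alpha_t,\quad u_0=\sigma^2/k,\quad\delta=\sigma^2-u_0,\quad u=\eta_t^{-1}+u_0,\quad v=u+\delta .$$
The noisy data law $p_t$ becomes $\rho_v$ and the noisy target $p_t^k$ becomes $\rho_u$. The TSR factor is $r=r_t=v/u$.

### 4.2 Error of Temporal Score Rescaling

In sampling time $s=-u$, the TSR sampler with noise parameter $\lambda\in[0,1]$ is
$$dY=b_u(Y)\,ds+\sqrt\lambda\,dW_s,\qquad b_u=\bar\lambda\,r\nabla\log\rho_v=\bar\lambda\,\frac{m_v-y}{u},\qquad\bar\lambda=\frac{1+\lambda}2. \tag{1}$$
Here $\lambda=0$ is the probability flow ODE and $\lambda=1$ is the reverse SDE. Start at level $U$ from pure noise $\mathcal N(0,(U-u_0)I)$ and stop at $u_0$. Let $q$ be the total variation limit of the output law as $U\to\infty$. We prove that it exists.

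> **Main Result.** Let $\kappa\ge2$. There are $c,C>0$, depending only on $\kappa$, such that for all $d,N,\Delta,\sigma$, all $k\in[1/\kappa,\kappa]$ and all $\lambda\in[0,1]$,
> $$c\,\mathcal R\ \le\sup_{\mathcal M(d,N,\Delta)}\mathrm{TV}(q,p_0^k)\ \le\ C\,\mathcal R,\qquad\mathcal R=\min\{1,\ |k-1|\,G\min\{1,L\epsilon^2\}\}.$$

The upper bound is Theorem A.4 and the lower bound is Theorem B.1. The improved score bounds are Theorems A.2 and A.3.

## 5 Applications

**Mode Coverage.** Xu et al. observe in experiments that TSR keeps modes which other methods lose. Theorem A.4 shows that, for $k\ge1$, the output contains each target component with weight at least $w_n^k$, at any separation.

**Parameter Selection.** When $L\epsilon^2\ge1$, a uniformly small error requires $|k-1|\ll1/G$, and this also suffices. Changing $\lambda$ does not change the worst-case order.

## 6 Discussion

The sampling rate is sharp in $d$, $N$, $\epsilon$ and $|k-1|$ simultaneously. For the score error at a single time, we prove that the power of $\epsilon$ is optimal, but do not claim this for the powers of $G$ and $L$. Like the original theorem, our results assume exact scores and a common isotropic covariance. We do not treat discretization or the limits $k\to0,\infty$.

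## References

- Aghapour, Bayraktar and Zhang (2026). Entropy-based dimension-free convergence and loss-adaptive schedules for diffusion models. arXiv:2601.21943.
- Bolley and Villani (2005). Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities. *Ann. Fac. Sci. Toulouse Math.* 14.
- Cuff (2013). Distributed channel synthesis. *IEEE Trans. Inf. Theory* 59.
- Goyal and Yadav (2026). Tempering does not commute with diffusion. arXiv:2611.41505.
- Han and Verdú (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory* 39.
- Jiang and Ma (2026). Distribution-guided classifier-free guidance. arXiv:2607.19725.
- Li, Aksan, Ichim, Beeler and Sorkine-Hornung (2026). Diversify diffusion with temperature sampling and variance-corrective time shifting. arXiv:2607.10853.
- Li, Cai and Wei (2025). Dimension-free convergence of diffusion models for approximate Gaussian mixtures. arXiv:2504.05300.
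- Liang, Ju, Liang and Shroff (2024). Theory on score-mismatched diffusion models and zero-shot conditional samplers. arXiv:2410.13746.
- Porteous, Parulekar, Motsch, Shakkottai and Delgadino (2026). Diffusion-based posterior sampling: a Feynman–Kac analysis of bias and stability. arXiv:2605.06538.
- Skreta et al. (2025). Feynman–Kac correctors in diffusion. arXiv:2503.02819.
- Xu, Wu, Park, Zhou and Tulsiani (2025). Temporal score rescaling for temperature sampling in diffusion and flow models. arXiv:2510.01184.

## Appendix A. Upper Bounds for Mixtures of Gaussians

Section A.1 defines the score error and Section A.2 states the results. Section A.3 derives them from three lemmas, which are proved in Section A.4.

Notations:

- $k\in[1/\kappa,\kappa]$, so $r\in[1/\kappa,\kappa]$ for all $u\ge u_0$. Constants $c,C>0$ depend only on $\kappa$ and may change between lines.
- $\gamma=1/(32\kappa^2)$ and $u_*=\gamma\Delta^2/(2L)$.
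- $\sigma_{t,k}^2=\alpha_t^2u$, and $\Delta_{\max}$ is the diameter of the set of means.
- $\pi_{n,a}=w_n\varphi_{n,a}/\rho_a$ are the responsibilities. We write $\langle\cdot\rangle_a$ and $\mathrm{Var}_a$ for the mean and variance over $n$ under them.
- $T_a=\langle|\mu-m_a|^2\rangle_a$. Then $\nabla\log\rho_a=(m_a-y)/a$ and $\operatorname{div}m_a=T_a/a$. The Laplacian is $\nabla^2$.
- $\Phi_a=\sum_nw_ne^{-|y-\mu_n|^2/2a}$ and $\tilde\rho_u=(2\pi u)^{-d/2}\Phi_v^{\,r}$.
- $P_{U\to u}$ is the transition operator of (1). It preserves signs and mass, and contracts $L^1$.

### A.1 Error in the Score

**Definition A.1** (Xu et al., 2025). For $\alpha_t>0$,
$$\mathrm{Error}(t)=\mathbb E_{p_t^k}\big|r_t\nabla\log p_t-\nabla\log p_t^k\big|=\frac1{\alpha_tu}\,\mathbb E_{\rho_u}|m_v-m_u| .$$

### A.2 Upper Bounds of the Error

**Theorem A.2 (Score Error).** Every mixture in $\mathcal M(d,N,\Delta)$ satisfies:

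1. $\displaystyle \mathrm{Error}(t)\le C\frac{|r_t-1|}{\sigma_{t,k}}\,G\min\Big\{\sqrt L,\frac{\alpha_t\Delta_{\max}}{\sigma_{t,k}}\Big\}$.
2. $\displaystyle \mathrm{Error}(t)\le C\frac{|r_t-1|}{\sigma_{t,k}}\,e^{-\gamma\Delta^2/u}$ if $u\le u_*$.
3. $\displaystyle \mathrm{Error}(t)\le\frac{4\alpha_t}{\sigma_{t,k}^2}\sum_jw_j\sum_{n\ne j}|\mu_n-\mu_j|\exp\Big(-\frac{|\mu_n-\mu_j|^2}{8\max\{u,v\}}\Big)$.

**Theorem A.3 (Vanishing Rate).** Suppose $\alpha_t+\sigma_t\ge1$, as holds for variance-preserving diffusion and linear flow matching. Then
$$\sup_t\mathrm{Error}(t)\le C|k-1|\,GL^{3/2}\big(1+\sqrt L/\Delta\big)\,\epsilon^2 .$$
Conversely, fix at least two means, their weights, $k\ne1$, and $t$ with $\alpha_t,\sigma_t>0$. Then $\liminf_{\sigma\to0}\mathrm{Error}(t)/\epsilon^2>0$.

**Theorem A.4 (Sampling Error and Mode Coverage).** The limit $q$ exists, and $\mathrm{TV}(q,p_0^k)\le C\mathcal R$. Moreover, $q\ge\sum_nw_n^k\varphi_{n,u_0}$ if $k\ge1$, and the reverse inequality holds if $k\le1$.

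**Remark.** The exponential bound printed by Xu et al. is $6\alpha_t\Delta_{\max}\sigma_{t,k}^{-2}e^{-\Delta^2/8v}$. It needs a sum over competing modes, as in part 3. To see this, take $N\to\infty$ equally weighted orthogonal means of length $R=2\sqrt{\log N}$, with $u=1$ and $v=5$. Responsibilities are proportional to $e^{y\cdot\mu_n/a}$. With high probability, at $a=1$ the true term is $N^{4+o(1)}$ and the others total at most $N^{3+o(1)}$. At $a=5$ the true term is $N^{4/5+o(1)}$ and the others total at least $N/3$. So $\alpha_t\mathrm{Error}(t)\ge(1-o(1))R$, whereas the printed bound gives $o(R)$.

### A.3 Proof of Theorems

We begin with the statements of the lemmas. For a family $f_u$, define its residual
$$R_u[f]=\partial_uf_u+\tfrac\lambda2\nabla^2f_u-\operatorname{div}(b_uf_u).$$

**Lemma A.5 (Residuals).** For each of the four families below and $U\ge u\ge u_0$,
$$P_{U\to u}f_U-f_u=\int_u^UP_{a\to u}R_a[f]\,da. \tag{2}$$
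With $V_v=\mathrm{KL}(\pi_{\cdot,v}\|w)+T_v/(2v)$, we have
$$V_v\ge T_v/(2v)\ge0, \tag{3}$$
and the residuals are
$$f_u=\varphi_{n,u}:\quad R_u=-(\bar\lambda/u)\operatorname{div}\big(\varphi_{n,u}(m_v-\mu_n)\big), \tag{4}$$
$$f_u=\rho_u:\quad R_u=-(\bar\lambda/u)\operatorname{div}\big(\rho_u(m_v-m_u)\big), \tag{5}$$
$$f_u=\rho_v:\quad R_u=-\bar\lambda(\delta/u)\nabla^2\rho_v, \tag{6}$$
$$f_u=\tilde\rho_u:\quad R_u=(\delta/u^2)\,V_v\,\tilde\rho_u. \tag{7}$$
Finally, $\tilde\rho_u$ lies pointwise between $\sum_nw_n^r\varphi_{n,u}$ and $\rho_u$.

For the next lemma, let $J\sim w$ and $Y=\mu_J+\sqrt uZ$. Set
$$e_n=(\mu_n-\mu_J)/\sqrt u,\qquad\omega_n=Z\cdot e_n-|e_n|^2/2,\qquad\xi_n=|e_n|^2+|Z\cdot e_n| .$$
For $a=u/\beta$ we have $\pi_{n,a}(Y)\propto w_ne^{\beta\omega_n}$. Hence, for any $(F_n)$ not depending on $\beta$ and any $p\in[0,1]$,
$$\partial_\beta\langle F\rangle_a=\mathrm{Cov}_a(F,\omega),\qquad\pi_{n,a}\le\big(w_ne^{\beta\omega_n}/w_J\big)^p. \tag{8}$$

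**Lemma A.6 (Posterior Moments).** Let $\beta\in[1/\kappa,\kappa]$ and $a=u/\beta$.

(a) $\mathbb E\langle\xi+\xi^2\rangle_a\le C\log^2N$. If $u\le u_*$, it is also at most $Ce^{-\gamma\Delta^2/u}$.

(b) $\mathbb E\langle|e|^2\rangle_a\le CL$.

(c) $\mathbb E\,\mathrm{Var}_a(\omega)\le Cd$ if $|\beta-1|\le1/(2\sqrt d)$.

**Lemma A.7 (Low Noise).** Let $u_0\le u\le u_*$.

(a) $\|P_{u\to u_0}\rho_u-\rho_{u_0}\|_1\le C|\delta|\Delta^{-2}e^{-\gamma\Delta^2/u}$.

(b) Start (1) at level $u$ from $\mu_J+\sqrt uZ$. Then $\mu_J$ is the unique nearest mean to the output, except with probability at most $Ce^{-\gamma\Delta^2/u}$.

*Proof of Theorem A.2.* We have $\sigma_{t,k}\mathrm{Error}(t)=\mathbb E|\langle e\rangle_v-\langle e\rangle_u|$. By (8) and Cauchy–Schwarz,
$$\mathbb E|\partial_\beta\langle e\rangle_a|\le(\mathbb E\langle|e|^2\rangle_a)^{1/2}(\mathbb E\,\mathrm{Var}_a\,\omega)^{1/2}.$$
The first factor is at most $A:=C\min\{\sqrt L,\Delta_{\max}/\sqrt u\}$ by Lemma A.6(b). We integrate over $\beta$ between $1$ and $1/r$, an interval of length at most $\kappa|r-1|$.

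Since $|e|^2\le\xi$ and $|\omega|\le\xi$, Lemma A.6(a) gives part 2, and part 1 with $\log N$ in place of $G$. If $|1/r-1|\le1/(2\sqrt d)$, Lemma A.6(c) gives part 1 with $\sqrt d$ in place of $G$. Otherwise that bound follows from $\mathbb E|\langle e\rangle_v|+\mathbb E|\langle e\rangle_u|\le2A$.

For part 3, use (8) with $p=1/(2\max\{1,\beta\})$. Given $J=j$,
$$\mathbb Ee^{p\beta\omega_n}=e^{-p\beta(1-p\beta)|e_n|^2/2}\le e^{-|\mu_n-\mu_j|^2/(8\max\{u,a\})}.$$
Also $w_j^{1-p}w_n^p\le w_j+w_n$. Insert these bounds into $\mathbb E|m_a-\mu_J|\le\mathbb E\sum_n\pi_{n,a}|\mu_n-\mu_J|$ for $a=u$ and $a=v$, and add. ∎

*Proof of Theorem A.3.* The assumption gives $1/\alpha_t\le1+\sqrt u$, so
$$|r_t-1|/\sigma_{t,k}\le|\delta|(u^{-3/2}+u^{-1}).$$
Use Theorem A.2(1) for $u\ge u_*$. For $u\le u_*$, use Theorem A.2(2) and $u^{-j}e^{-\gamma\Delta^2/u}\le C\Delta^{-2j}$ for $j=1,3/2$. Since $|\delta|\le\kappa|k-1|\sigma^2$, the upper bound follows.

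For the converse, put $a=1/\eta_t$. Fatou's lemma gives $\liminf_{\sigma\to0}\mathbb E_{\rho_u}|m_v-m_u|/|\delta|\ge\int|\partial_am_a|\rho_a$, where
$$\partial_am_a=\frac1{2a^2}\sum_{j<n}\pi_{j,a}\pi_{n,a}(\mu_j-\mu_n)\big(|y-\mu_j|^2-|y-\mu_n|^2\big).$$
Follow a ray on which the means have distinct projections. Far out, the term of the two largest projections is nonzero and dominates the others exponentially. So the integral is positive. ∎

*Proof of Theorem A.4.* We claim that, for $U\ge u\ge u_0$,
$$\|P_{U\to u}\rho_U-\rho_u\|_1\le CG|\delta|/u. \tag{9}$$

**Bound by the dimension.** We have $\|\nabla^2\rho_a\|_1\le\mathbb E\big||Z|^2-d\big|/a\le\sqrt{2d}/a$. The heat equation then gives $\|\rho_{a+\delta}-\rho_a\|_1\le C\sqrt d|\delta|/a$ for $a\ge u_0$. By (2) and (6), $\|P_{U\to u}\rho_{U+\delta}-\rho_{u+\delta}\|_1\le C\sqrt d|\delta|/u$. The triangle inequality proves (9) with $\sqrt d$ in place of $G$.

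**Bound by the number of modes.** We may assume $|\delta|\log N\le u$, since the left side of (9) is at most 2. By Lemma A.5,
$$\|\tilde\rho_u-\rho_u\|_1\le\Big|\sum_nw_n^r-1\Big|\le|N^{1-r}-1|\le2|\delta|(\log N)/u,$$
and likewise at level $U$. By (2), (3) and (7), $P_{U\to u}\tilde\rho_U-\tilde\rho_u$ has the sign of $\delta$ everywhere. Its $L^1$ norm is therefore $|\int\tilde\rho_U-\int\tilde\rho_u|\le4|\delta|(\log N)/u$. This completes the proof of (9).

**Conclusion.** By (9) and contraction, $P_{U\to u_0}\rho_U$ is Cauchy in $L^1$. The pairwise $L^1$ distances between $\rho_U$, $\rho_{U+\delta}$, $\tilde\rho_U$ and $\mathcal N(0,(U-u_0)I)$ tend to zero. So all four initializations give the same limit $q$.

Apply (9) at $u=\max\{u_0,u_*\}$, followed by Lemma A.7(a) if $u_0<u_*$. Since $G,L\ge\log2$,
$$\|q-\rho_{u_0}\|_1\le\frac{CG|\delta|}{\max\{u_0,u_*\}}\le C|k-1|\,G\min\{1,L\epsilon^2\}.$$
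Finally, $q-\tilde\rho_{u_0}$ has the sign of $\delta$, and $r=k$ at $u_0$. The last assertion of Lemma A.5 gives the pointwise bounds. ∎

### A.4 Proof of Lemmas

*Proof of Lemma A.5.* On compact intervals of $u$, the drift is smooth and all its spatial derivatives are bounded. So for $F\in C_c^\infty$, the function $h_a(y)=\mathbb E[F(Y_u)\mid Y_a=y]$ has bounded spatial derivatives and solves $\partial_ah=b_a\cdot\nabla h+\frac\lambda2\nabla^2h$. Each family and its derivatives have Gaussian decay. Integration by parts gives $\partial_a\int h_af_a=\int h_aR_a[f]$, which proves (2).

The first three families satisfy $\partial_uf=\frac12\nabla^2f$. Their residual is $\operatorname{div}\big(f(\bar\lambda\nabla\log f-b_u)\big)$, which gives (4)–(6).

For the fourth, $b_u=\bar\lambda\nabla\log\tilde\rho_u$, so $R_u=\partial_u\tilde\rho_u-\frac12\nabla^2\tilde\rho_u$. Using $\partial_ur=-\delta/u^2$,
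$$\partial_u\log\tilde\rho_u=-\frac d{2u}-\frac\delta{u^2}\log\Phi_v+\frac{|y-m_v|^2+T_v}{2uv},\qquad\frac{\nabla^2\tilde\rho_u}{\tilde\rho_u}=\frac{|y-m_v|^2}{u^2}+\frac{T_v}{uv}-\frac du .$$
Thus
$$R_u/\tilde\rho_u=\frac{\delta}{u^2}\Big(-\log\Phi_v-\frac{|y-m_v|^2}{2v}\Big).$$
The bracket equals $V_v$, because $\mathrm{KL}(\pi_{\cdot,v}\|w)=-\log\Phi_v-(|y-m_v|^2+T_v)/(2v)$. This proves (7), and (3) is nonnegativity of relative entropy.

For $r\ge1$ and $z_n\ge0$, we have $\sum w_n^rz_n^r\le(\sum w_nz_n)^r\le\sum w_nz_n^r$. Both inequalities reverse for $r\le1$. Take $z_n=e^{-|y-\mu_n|^2/2v}$. ∎

*Proof of Lemma A.6.* (a) Use (8) with $p=1/(2\kappa)$, and put $z=p\beta\in[16\gamma,1/2]$. Since $(z+\gamma)^2/2\le5z/16$, conditionally on $J$ we have
$$\mathbb Ee^{z\omega_n+\gamma\xi_n}\le2\exp\Big(\big[\tfrac12(z+\gamma)^2-\tfrac z2+\gamma\big]|e_n|^2\Big)\le2e^{-2\gamma|e_n|^2}.$$
Average over $J$ using $w_j^{1-p}w_n^p\le w_j+w_n$. This gives
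$$\mathbb E\langle e^{\gamma\xi}\mathbf 1_{n\ne J}\rangle_a\le4\Omega(u),\qquad\Omega(u):=\sum_jw_j\sum_{n\ne j}e^{-2\gamma|\mu_n-\mu_j|^2/u}. \tag{10}$$
As $\xi_J=0$ and $\Omega\le N$, integrating the resulting tail bound gives $\mathbb E\langle\xi^i\rangle_a\le C\log^iN$ for $i=1,2$.

Now let $u\le u_*$, so that $x:=\gamma\Delta^2/u\ge2L$. If $L=\log N$, then $\Omega\le Ne^{-2x}\le e^{-x}$. If $L=d$, volume comparison shows that at most $(2i+3)^d\le e^{xi^2}$ means lie at distance in $[i\Delta,(i+1)\Delta)$ from a given mean, for each $i\ge1$. Then $\Omega\le\sum_{i\ge1}e^{-xi^2}$. In both cases
$$\Omega(u)\le2e^{-\gamma\Delta^2/u}. \tag{11}$$
Together with (10), this proves (a).

(b) We have just shown the bound $C\log N$. For the bound $Cd$, let $\Lambda(\beta)=\log\Phi_{u/\beta}(Y)$. This function is convex and nonincreasing, so
$$\frac{\langle|Y-\mu|^2\rangle_a}{2u}=-\Lambda'(\beta)\le-\Lambda'(1/\kappa)\le2\kappa\big[\Lambda(\tfrac1{2\kappa})-\Lambda(1)\big].$$
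The exponential of the bracket has mean $(2\pi u)^{-d/2}\int\Phi_{2\kappa u}=(2\kappa)^{d/2}$. Apply Jensen's inequality, and then $|e_n|\le|Y-\mu_n|/\sqrt u+|Z|$.

(c) The quantity $H=\mathrm{Var}_a(\omega)=\mathrm{Var}_a(|Y-\mu|^2/2u)$ is a function of $Y$ alone. Under $\rho_a$ the responsibilities are the true posterior. Conditional Jensen therefore gives
$$\int H^2\rho_a\le(a/2u)^4\,\mathbb E(|Z|^2-d)^4\le Cd^2 .$$
By joint convexity, $\int\rho_u^2/\rho_a\le\int\varphi_{1,u}^2/\varphi_{1,a}=(1-(\beta-1)^2)^{-d/2}\le2$. Cauchy–Schwarz gives $\int H\rho_u\le Cd$. ∎

*Proof of Lemma A.7.* For $a=u/\beta$, evaluating at $Y$ gives
$$\frac{\operatorname{div}\big(\varphi_{J,u}(m_a-\mu_J)\big)}{\varphi_{J,u}}=\Gamma(\beta):=\beta\big(\langle|e|^2\rangle_a-|\langle e\rangle_a|^2\big)-\langle Z\cdot e\rangle_a .$$
We have $|\Gamma|\le C\langle\xi\rangle_a$. By (8) and Hölder's inequality, $|\Gamma'|\le C\langle\xi+\xi^2\rangle_a$. So (4), (5) and Lemma A.6(a) give, for $u\le u_*$,
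$$\|R_u[\rho]\|_1\le u^{-1}\mathbb E|\Gamma(1/r)-\Gamma(1)|\le C|\delta|u^{-2}e^{-\gamma\Delta^2/u},$$
$$\sum_nw_n\|R_u[\varphi_n]\|_1\le u^{-1}\mathbb E|\Gamma(1/r)|\le Cu^{-1}e^{-\gamma\Delta^2/u}.$$
Integrating the first bound in (2) proves (a).

Integrating the second shows that the joint law of $J$ and the output is within $Ce^{-\gamma\Delta^2/u}$ of the law of $(J,\mu_J+\sqrt{u_0}Z)$. Under the latter law, given $J=j$, the mean $\mu_n$ is at least as near as $\mu_j$ with probability at most $e^{-|\mu_n-\mu_j|^2/8u_0}$. The union bound is at most $\Omega(u)$, and (11) proves (b). ∎

## Appendix B. A Matching Lower Bound

### B.1 Lower Bound of the Error

**Theorem B.1.** For all parameters in the Main Result, some mixture in $\mathcal M(d,N,\Delta)$ has $\mathrm{TV}(q,p_0^k)\ge c\mathcal R$ for every $\lambda\in[0,1]$. When $L$ exceeds a constant, its weights can be taken equal.

### B.2 Proof of Theorem

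Write $\|g\|_{\psi}=\inf\{A>0:\mathbb Ee^{|g|/A}\le2\}$. This is a norm, and conditional expectation does not increase it. We use the standard bounds $\||Z|^2-d\|_\psi\le C\sqrt d$ and $\|\mu\cdot Z\|_\psi\le C|\mu|$. Put $\theta=|\delta|\sqrt d$. The following lemmas are proved in Section B.3.

**Lemma B.2 (Change of Measure).** If $\|g\|_\psi\le A$ under $\Pi$ and $\mathrm{KL}(Q\|\Pi)\le\vartheta^2$, then
$$|\mathbb E_Qg-\mathbb E_\Pi g|\le CA\big[\vartheta\,(\mathbb E_\Pi|g|/A)^{1/4}+\vartheta^2\big]\le CA(\vartheta+\vartheta^2).$$

**Lemma B.3 (Relative Entropy).** Let $q_u=P_{U\to u}\rho_{U+\delta}$. If $\max\{u_0,\theta\}\le u\le U$, then $\mathrm{KL}(q_u\|\rho_v)\le C\theta^2/u^2$.

**Lemma B.4 (A Code with Varying Norms).** Let $B\ge2$, let $L$ be a real number that is large enough in terms of $B$, and let $L\le d\le(L/(128B))^2$. Put $S_0=L/(128d)$. There are $\lfloor e^L\rfloor$ equally weighted means in $\mathbb R^d$ such that, with absolute constants:

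(a) $|\mu_n-\mu_j|^2\ge cL$ for $n\ne j$, and $|\mu_n|^2\le L/8$.

(b) The numbers $X_n=(|\mu_n|^2-S_0d)/(B\sqrt d)$ satisfy $\|X_J\|_\psi\le C$.

(c) $\|\operatorname{div}(y\rho_a)\|_1\le Ca\sqrt d/B$ for all $a\ge1$.

*Proof of Theorem B.1.* We analyze two mixtures at a fixed scale and then rescale.

**Many modes.** We show that the code of Lemma B.4, for a suitable constant $B\ge\kappa$, satisfies
$$\mathrm{TV}(q,\rho_{u_0})\ge c\theta \tag{12}$$
whenever $L$ is above a constant and $u_0,\theta$ are below a constant. In Steps 1–3, the constants $c,C$ do not depend on $B$ or on the clipping level $M$.

By Lemma B.4(a), there is a constant $\bar u\le1$ such that the code's separation satisfies $\gamma\Delta^2/\bar u\ge2L$. In particular $\bar u\le u_*$. Assume $u_0,\theta\le\bar u$. Fix $U\ge B$, take $q_u$ from Lemma B.3, and write $D_u(g)=\int g\,(q_u-\rho_v)$.

*Step 1: the second moment drifts.* Let $g_v=\operatorname{div}(y\rho_v)/\rho_v=d+y\cdot\nabla\log\rho_v$, which has mean zero under $\rho_v$. Itô's formula gives
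$$\partial_s\int|y|^2q_u=2\bar\lambda r\,(D_u(g_v)-d)+\lambda d,$$
while $\partial_s\int|y|^2\rho_v=-d$. Hence
$$\partial_uD_u(|y|^2)=2\bar\lambda\big(\delta d/u-rD_u(g_v)\big). \tag{13}$$

For $Y=\mu_J+\sqrt vZ$ we have $g_v(Y)=\mathbb E[d-|Z|^2-\mu_J\cdot Z/\sqrt v\mid Y]$. So $\|g_v\|_\psi\le C\sqrt d$ for $u\ge\bar u$. Lemmas B.2 and B.3 give $|D_u(g_v)|\le C\sqrt d\,\theta$ on $[\bar u,\kappa]$. On $[\kappa,B]$ we have $v\ge1$, and Lemma B.4(c) improves this to
$$|D_u(g_v)|\le C\sqrt d\,\big[\theta u^{-1}(u/B)^{1/4}+\theta^2u^{-2}\big].$$
Therefore $\int_{\bar u}^B|D_u(g_v)|\,du\le C\sqrt d\,\theta=C|\delta|d$.

Next, expand
$$|Y|^2-(S_0+v)d=B\sqrt d\,X_J+2\sqrt v\,\mu_J\cdot Z+v(|Z|^2-d). \tag{14}$$
At $u=B$ this has $\psi$-norm at most $CB\sqrt d$. Lemmas B.2 and B.3 then give $|D_B(|y|^2)|\le C|\delta|d$. Integrating (13) from $\bar u$ to $B$, and using $1\le2\bar\lambda\le2$,
$$|D_{\bar u}(|y|^2)|\ge|\delta|d\,(\log B-C).$$

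*Step 2: the drift is a change in the mode weights.* From now on $v=\bar u+\delta$ and $D=D_{\bar u}$. Condition (14) on $Y$. Its last two terms have $\psi$-norm at most $C\sqrt d$, so
$$B\sqrt d\,|D(\langle X\rangle_v)|\ge|\delta|d\,(\log B-C).$$
Fix $B$ with $\log B-C\ge1$. Then $|D(\langle X\rangle_v)|\ge\theta/B$.

Let $\bar X_n$ be $X_n$ clipped to $[-M,M]$. By Lemma B.4(b), $\langle X-\bar X\rangle_v$ has $\psi$-norm at most $C$ and $L^1(\rho_v)$ norm at most $Ce^{-cM}$. So $|D(\langle X-\bar X\rangle_v)|\le C\theta(e^{-cM}+\theta)$. Fix a large constant $M$. For small $\theta$,
$$|D(\langle\bar X\rangle_v)|\ge\theta/(2B). \tag{15}$$

*Step 3: the change survives to the output.* Let $F(y)=\bar X_n$, where $\mu_n$ is a nearest mean to $y$. Put
$$h(y)=\mathbb E[F(Y_{u_0})\mid Y_{\bar u}=y],\qquad g(n,y)=h(y)-\bar X_n,$$
so that $|g|\le2M$. Let $\Pi_a$ be the law of $(J,\mu_J+\sqrt aZ)$. Lemma A.7(b) gives $\mathbb E_{\Pi_{\bar u}}|g|\le CMe^{-2L}$. Also $\mathrm{KL}(\Pi_v\|\Pi_{\bar u})=\frac d2(r-1-\log r)\le C\theta^2$. Applying Lemma B.2 to $g$ and to $|g|$,
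$$\Big|\int h(\rho_v-\rho_{\bar u})\Big|\le CM\theta(e^{-L/2}+\theta),\qquad\mathbb E_{\Pi_v}|g|\le CM(e^{-2L}+\theta).$$
Under $\Pi_v$, the conditional expectation of $g$ given $Y$ is $h-\langle\bar X\rangle_v$. Lemmas B.2 and B.3 therefore give
$$|D(h-\langle\bar X\rangle_v)|\le CM\theta(e^{-L/2}+\theta^{1/4}).$$
Now decompose
$$\int F(q_{u_0}-\rho_{u_0})=D(h)+\int h(\rho_v-\rho_{\bar u})+\int F(P_{\bar u\to u_0}\rho_{\bar u}-\rho_{u_0}).$$
The last term is at most $CM\theta e^{-2L}$ in absolute value, by Lemma A.7(a). By (15), for large $L$ and small $\theta$ the left side has absolute value at least $\theta/(4B)$. Since $|F|\le M$, letting $U\to\infty$ gives $\mathrm{TV}(q,\rho_{u_0})\ge\theta/(8BM)$. This is (12).

**Two modes.** In $\mathbb R$, take means $0$ and $1$ with weights $1-w$ and $w=e^{-\ell}$. We will fix a large constant $\ell$, and $c,C$ do not depend on it until then. Put $u_1=\gamma/(3\ell)$, so that $u_1\le u_*$ and $e^{-\gamma/u_1}=w^3$. Assume that $u_0\le u_1$ and that $|\delta|$ is small in terms of $\ell$. In particular, assume $\ell|\delta|/u_1\le1/2$.

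Let $F=\mathbf 1\{y<1/2\}$ and $h_u(y)=\mathbb E[F(Y_{u_0})\mid Y_u=y]$. By (2) and (7),
$$\int F(q-\rho_{u_0})=\delta\int_{u_1}^\infty\frac{du}{u^2}\int h_uV_v\tilde\rho_u+\int h_{u_1}(\tilde\rho_{u_1}-\rho_{u_1})+\int F(P_{u_1\to u_0}\rho_{u_1}-\rho_{u_0}). \tag{16}$$
The third term is at most $C|\delta|w^3$ in absolute value, by Lemma A.7(a).

For the second term, Lemma A.5 gives $|\tilde\rho_{u_1}-\rho_{u_1}|\le\sum_n|w_n^r-w_n|\varphi_{n,u_1}$. Here $|r-1|\le C\ell|\delta|$. Lemma A.7(b) gives $w\int h_{u_1}\varphi_{2,u_1}\le Cw^3$ for the light mode. So this term is at most $C\ell|\delta|(w+\ell w^3)\le C|\delta|\ell w$ in absolute value.

The integrand in the first term is nonnegative, so we may restrict to $u\in[2/\ell,4/\ell]$. Let $\pi_a$ be the responsibility of the light mode. Then $\tilde\rho_u\ge\rho_u/2$ by Lemma A.5, and $V_v\ge\pi_v(1-\pi_v)/(2v)$ by (3). Moreover,
$$\int\pi_u\rho_u=w,\qquad\int\pi_u^2\rho_u\le\frac{w^2e^{1/u}}{1-w}\le2w^{3/2},\qquad\int(1-h_u)\rho_u\le w+w^3+C\ell|\delta|\le2w .$$
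The last estimate uses (9) down to $u_1$, then Lemma A.7(a), then the Gaussian tail bound $e^{-1/(8u_0)}\le w^3$. By Cauchy–Schwarz, for large $\ell$,
$$\int h_u\pi_u(1-\pi_u)\rho_u\ge w-2w^{3/2}-2w^{5/4}\ge3w/4 .$$
As $\delta\to0$, $\int|\pi_v-\pi_u|\rho_u\to0$ uniformly on this interval. So the same integral with $\pi_v$ in place of $\pi_u$ is at least $w/2$.

The first term of (16) therefore has absolute value at least $c|\delta|\ell^2w$. For a large constant $\ell$ it dominates the other two. Thus, whenever $u_0$ and $|\delta|$ are below a constant,
$$\mathrm{TV}(q,\rho_{u_0})\ge c|\delta|. \tag{17}$$

**Conclusion.** Return to arbitrary parameters and put $A=\sigma^2+\Delta^2/L$. Then $\mathcal R$ is within constant factors of $\min\{1,G|\delta|/A\}$. Total variation and the sampler are invariant under a change of the unit of length. Choose the unit whose square is $C_1\max\{A,G|\delta|\}$, with $C_1$ a large constant. In this unit,
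$$u_0\le\kappa/C_1,\qquad\Delta^2\le L/C_1,\qquad c\mathcal R/C_1\le G|\delta|\le1/C_1 .$$

We may place the means in the first $d'\le d$ coordinates. Those coordinates then follow the $d'$-dimensional sampler, and taking marginals cannot increase total variation.

If $L$ exceeds a large constant, take $d'=\min\{d,\lfloor(L/(128B))^2\rfloor\}$. Then $d'\ge L$ and $\sqrt{d'}\le G$. Since $G\le\min\{\sqrt d,L\}$, we also have $\sqrt{d'}\ge G/(256B)$. The code in dimension $d'$ has at most $N$ means and, for large $C_1$, separation at least $\Delta$. So (12) gives the theorem.

Otherwise $\log2\le G\le L\le C$. For large $C_1$ we have $\Delta\le1$, and (17) gives the theorem. ∎

### B.3 Proof of Lemmas

*Proof of Lemma B.2.* This is a variant of the weighted Pinsker inequality of Bolley and Villani (2005). Scale so that $A=1$, which gives $\mathbb E_\Pi|g|\le1$. For $0<p\le1/4$, the entropy inequality $\mathbb E_Qf\le\mathrm{KL}(Q\|\Pi)+\log\mathbb E_\Pi e^f$, applied to $f=\pm pg$, gives
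$$p\,|\mathbb E_Qg-\mathbb E_\Pi g|\le\vartheta^2+p^2\,\mathbb E_\Pi[g^2e^{|g|/4}]\le\vartheta^2+Cp^2(\mathbb E_\Pi|g|)^{1/2}.$$
The last step uses $g^2e^{|g|/4}\le C|g|^{1/2}e^{|g|/2}$ and Cauchy–Schwarz. Take $p=\min\{1/4,\vartheta(\mathbb E_\Pi|g|)^{-1/4}\}$. ∎

*Proof of Lemma B.3.* The noise in (1) is additive and the drift has bounded derivatives. So on a compact interval, the flow of (1) and its inverse have deterministic bounds on all spatial derivatives, and they move the origin by an amount with Gaussian tails. Averaging the change-of-variables formula shows that $q_u$ is smooth, has a Gaussian lower bound, and has Gaussian decay together with its derivatives. This justifies differentiating $H(u)=\mathrm{KL}(q_u\|\rho_v)$ and integrating by parts. By (6),
$$-H'(u)=-\frac\lambda2\int q_u\Big|\nabla\log\frac{q_u}{\rho_v}\Big|^2+\int g\,q_u,\qquad g=-\frac{\bar\lambda\delta}{u}\frac{\nabla^2\rho_v}{\rho_v}.$$
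For $Y=\mu_J+\sqrt vZ$, we have $(\nabla^2\rho_v/\rho_v)(Y)=v^{-1}\mathbb E[|Z|^2-d\mid Y]$. So under $\rho_v$, $g$ has mean zero and $\|g\|_\psi\le C\theta/u^2$. Lemma B.2 gives
$$-H'\le C\theta u^{-2}(\sqrt H+H),\qquad H(U)=0 .$$
For $\zeta>0$, it follows that $-\partial_u\log(1+\sqrt{H+\zeta})\le C\theta u^{-2}$. Integrate and let $\zeta\to0$. Since $u\ge\theta$, we get $\sqrt{H(u)}\le e^{C\theta/u}-1\le C\theta/u$. ∎

*Proof of Lemma B.4.* Draw $N'=\lfloor e^L\rfloor$ independent copies of $\mu=\sqrt S\,Z'$. Here $Z'\sim\mathcal N(0,I)$, and $S$ is independent and uniform on $[S_0,S_0+B/\sqrt d]$. The assumptions give $S\le2S_0\le1/64$.

**Property (a).** Chernoff bounds give $\Pr(\chi_d^2\le e^{-7}d)\le e^{-3d}$ and $\Pr(\chi_d^2\ge8d)\le e^{-2d}$. A squared distance between two means stochastically dominates $2S_0\chi_d^2$, and $|\mu|^2\le2S_0|Z'|^2$. Since $d\ge L$, a union bound shows that (a) fails with probability at most $2e^{-L}$.

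**Property (b).** The variable $|\mu|^2-S_0d=S(|Z'|^2-d)+(S-S_0)d$ has $\psi$-norm at most $CB\sqrt d$. By Markov's inequality, $N'^{-1}\sum_ne^{|X_n|/C}\le8$ with probability at least $3/4$. On this event, Jensen's inequality gives $\|X_J\|_\psi\le3C$.

**Property (c).** Let $\phi_a$ be the density of $\mathcal N(0,aI)$, and let $\rho_a^\circ=\mathbb E\phi_{S+a}$. Since $\operatorname{div}(y\phi_a)=-2a\,\partial_a\phi_a$, integration by parts in $S$ gives
$$\|\operatorname{div}(y\rho_a^\circ)\|_1\le4(2S_0+a)\sqrt d/B+2\le Ca\sqrt d/B$$
for $a\ge1$, once $L\ge B^2$.

To pass from $\rho^\circ$ to the code, we use the soft-covering argument (Han and Verdú, 1993; Cuff, 2013). Put
$$\nu=\rho_{1/2}-\rho_{1/2}^\circ,\qquad\iota(\mu,y)=\log\frac{\phi_{1/2}(y-\mu)}{\rho_{1/2}^\circ(y)}.$$
Split each summand of $\rho_{1/2}(y)$ according to whether $\iota\le L/2$. The average of the parts with $\iota\le L/2$ has variance at most $e^{L/2}\rho_{1/2}^\circ(y)^2/N'$. So, with $Y=\mu+Z/\sqrt2$,
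$$\mathbb E\|\nu\|_1\le(e^{L/2}/N')^{1/2}+2\Pr\big(\iota(\mu,Y)>L/2\big).$$
Now
$$\iota(\mu,Y)=|\mu|^2+\sqrt2\,\mu\cdot Z+\log\big(\phi_{1/2}(Y)/\rho_{1/2}^\circ(Y)\big).$$
The first two terms are each at most $L/8$, except with probability $e^{-2L}+e^{-L/32}$. By Markov's inequality, the third exceeds $L/4$ with probability at most $e^{-L/4}$. Hence, for large $L$, some realization satisfies (a), (b) and $\|\nu\|_1\le B^{-2}$.

For this realization and $a\ge1$, we have $\rho_a-\rho_a^\circ=\nu*\phi_{a-1/2}$, and
$$\big\|\operatorname{div}_y\big(y\,\phi_{a-1/2}(y-x)\big)\big\|_1\le\sqrt{2d}+\sqrt2\,|x| .$$
Since $\int|x|^2|\nu|\le Cd$, Cauchy–Schwarz gives
$$\|\operatorname{div}(y(\rho_a-\rho_a^\circ))\|_1\le C\sqrt d\,\|\nu\|_1^{1/2}\le C\sqrt d/B .$$
Adding the bound for $\rho_a^\circ$ proves (c). ∎
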